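\documentclass[11pt]{report}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[pdfborder={0 0 0}]{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\declaretheorem[name=Property,sibling=theorem,style=definition]{property}
\declaretheorem[name=Definition,sibling=theorem,style=definition]{definition}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\shap}{\phi^{\mathrm{SHAP}}}
\newcommand{\set}[1]{\{#1\}}

\title{Qualitative axioms for Shapley explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The use of Shapley values to explain predictions rests on a uniqueness theorem. Building on work of Young and of Lundberg and Lee, van Batenburg proved that they form the only explanation with local accuracy, missingness, restricted symmetry and restricted consistency. We show that much weaker axioms suffice.

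Our first result determines between which features symmetry is needed. For each arc $(i,j)$ of a directed graph, we only forbid that $i$ is rated positively and $j$ negatively when the two are interchangeable. Uniqueness holds if and only if the graph is strongly connected. For $n$ features, $n$ one-sided sign conditions thus replace $\binom n2$ equalities. The proof goes through a characterisation of the \emph{signs} of the Shapley values, for rules that return a set of features and no numbers.

Our second result removes local accuracy. For three or more features, a continuous, symmetric and consistent explanation that merely distinguishes predictions above the baseline from predictions below it must be an increasing function of the Shapley values. A third result shows how far consistency can be weakened along with symmetry.
\end{abstract}

\tableofcontents

\chapter{Introduction}

When a machine learning model flags a patient or rejects an application, the people involved want to know which parts of the input were responsible. An explanation answers this by giving every feature a score. There are many ways to assign such scores, and there is usually no ground truth against which to compare them. A common way to choose is to list the properties that an explanation ought to have and to prove that only one method has them all.

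The best known example is the SHAP-explanation of Lundberg and Lee \cite{LL}, whose scores are the Shapley values \cite{Shapley} of a cooperative game built from the model. Its justification goes back to Young \cite{Young}, who characterised the Shapley value by efficiency, symmetry and strong monotonicity. Young also noted that the last axiom can be weakened to marginality, which says that the payoff of a player depends only on that player's marginal contributions. Lundberg and Lee claimed that symmetry can be left out for explanations. Van Batenburg \cite{vB} refuted this and proved a corrected theorem: SHAP is the only explanation with local accuracy, missingness, restricted symmetry and restricted consistency.

Such a theorem only persuades someone who accepts its axioms, and two of these are exact numerical identities. Symmetry asks for equal scores for every pair of interchangeable features. Local accuracy asks that the scores add up to the prediction minus a baseline. A user who only looks at which features count for and against a decision has no obvious reason to insist on either. We therefore ask how much of these axioms is really needed.

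Several improvements of Young's theorem are known. The closest to ours is by Casajus \cite{Casajus}, who relaxed symmetry to the requirement that any two interchangeable players get payoffs of the same sign. Casajus and Yokote \cite{CY} had earlier replaced equalities by signs in a different characterisation. Casajus and Huettner \cite{CH} and Basteck and Huettner \cite{BH} weakened strong monotonicity by letting payoffs depend on the value of the full set of players. Neyman \cite{Neyman} and Pint\'er \cite{Pinter} treated smaller classes of games. All these results keep exact efficiency, and all impose a condition on every pair of players. Kubena and Franek \cite{KF} did reduce the amount of symmetry, to a subgroup of the permutations, but they assume linearity, which is not available here.

\paragraph{Main contributions:} \autoref{ch:prelim} fixes the setting and recalls the theorem of van Batenburg. In \autoref{ch:discussion} we show that no proper group of permutations can replace symmetry, introduce weaker properties and state our theorems. In \autoref{ch:main} we prove that three yes-or-no axioms determine the signs of the Shapley values (\autoref{thm:sign}). From this we derive our main theorem: a one-sided sign condition on the arcs of a directed graph can replace symmetry exactly when the graph is strongly connected (\autoref{thm:main}). This contains the theorems of Young, Casajus and van Batenburg, and its proof uses none of them. In \autoref{ch:ordinal} we drop local accuracy and show that the Shapley values are still determined, up to a change of scale (\autoref{thm:ordinal}). In \autoref{ch:constrained} we combine the weak form of symmetry with the weak form of marginality of Basteck and Huettner (\autoref{thm:constrained}).

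\chapter{Explanations and games}
\label{ch:prelim}
This chapter collects the definitions that we need. The setting is that of \cite{vB}, with shorter notation.

\section{Models and explanations}
\subsection{Simplified models}
A \emph{model} is any function $f:\X\to\R$ on a set of inputs $\X$. All properties below concern one input at a time, so we fix $x\in\X$. We also fix an injective \emph{simplification function} $h_x:\set{0,1}^d\to\X$ and a vector $x'$ with $h_x(x')=x$. The set of \emph{active features} is $N=\set{i\in[d]:x'_i=1}$, and we assume that $n=|N|\ge1$. The \emph{simplified model} is $f_x(S)=f(h_x(1_S))$, where $1_S$ is the indicator vector of $S\subseteq[d]$. An \emph{explanation} assigns a vector $\phi(f)\in\R^d$ to every model $f$.

\begin{definition}[Game]
A \emph{game} is a real function $\nu$ on the subsets of $[d]$ with $\nu(\emptyset)=0$. The vector space of games is denoted by $\G$. The \emph{marginal contributions} of $i$ are
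\[
\partial_i\nu(S)=\nu(S\cup\set i)-\nu(S),\qquad S\subseteq[d]\setminus\set i .
\]
Two features $i,j\in N$ are \emph{interchangeable} in $\nu$ if $\nu(S\cup\set i)=\nu(S\cup\set j)$ for all $S\subseteq[d]\setminus\set{i,j}$. The game \emph{induced} by a model $f$ is $\nu_f(S)=f_x(S)-f_x(\emptyset)$.
\end{definition}

Thus $\nu_f(N)=f(x)-f_x(\emptyset)$ is the amount by which the prediction exceeds the baseline.

\begin{definition}[Shapley values]
For $\nu\in\G$ and $i\in N$, let
\[
\Sh_i(\nu)=\sum_{S\subseteq N\setminus\set i}\frac{|S|!\,(n-|S|-1)!}{n!}\,\partial_i\nu(S).
\]
The SHAP-explanation is given by $\shap_i(f)=\Sh_i(\nu_f)$ for $i\in N$, and $\shap_i(f)=0$ for $i\notin N$.
\end{definition}

\subsection{Properties}
Each property is required for all models $f,f'$.

\begin{property}[Local accuracy]
We have $\sum_{i=1}^d\phi_i(f)=\nu_f(N)$.
\end{property}

\begin{property}[Missingness]
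We have $\phi_i(f)=0$ for $i\notin N$.
\end{property}

\begin{property}[Restricted symmetry]
If $i,j\in N$ and $f_x(S\cup\set i)=f_x(S\cup\set j)$ for all $S\subseteq N\setminus\set{i,j}$, then $\phi_i(f)=\phi_j(f)$.
\end{property}

\begin{property}[Restricted consistency]
If $i\in N$ and $\partial_i\nu_f(S)\ge\partial_i\nu_{f'}(S)$ for all $S\subseteq N\setminus\set i$, then $\phi_i(f)\ge\phi_i(f')$.
\end{property}

These are the hypotheses of the theorem that we will improve.

\begin{theorem}[van Batenburg \cite{vB}]
\label{thm:vB}
An explanation satisfies local accuracy, missingness, restricted symmetry and restricted consistency if and only if it equals $\shap$.
\end{theorem}

We also use the original consistency property of Lundberg and Lee, and Young's marginality.

\begin{property}[Consistency]
If $i\in N$ and $\partial_i\nu_f(S)\ge\partial_i\nu_{f'}(S)$ for all $S\subseteq[d]\setminus\set i$, then $\phi_i(f)\ge\phi_i(f')$.
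\end{property}

\begin{property}[Marginality]
If $i\in N$ and $\partial_i\nu_f=\partial_i\nu_{f'}$, then $\phi_i(f)=\phi_i(f')$.
\end{property}

Restricted consistency implies consistency, and consistency implies marginality.

\section{Games and allocation procedures}
An \emph{allocation procedure} is a map $\psi:\G\to\R^N$. It defines an explanation with missingness through $\phi_i(f)=\psi_i(\nu_f)$ for $i\in N$. As in \cite{vB}, this can be reversed.

\begin{lemma}
\label{lem:induce}
Let $\phi$ satisfy missingness, and suppose that $\phi(f)$ depends only on $\nu_f$. Then $\phi$ comes from exactly one allocation procedure.
\end{lemma}
\begin{proof}
It suffices that every game $\nu$ is induced by a model. Put $f(h_x(1_S))=\nu(S)$ for $S\subseteq[d]$, and $f=0$ elsewhere. This is well defined because $h_x$ is injective, and $\nu_f=\nu$.
\end{proof}

The lemma applies to every explanation with missingness and marginality. Replacing $\nu_f$ by $\nu$ and $\phi(f)$ by $\psi(\nu)$ turns each property of $\phi$ into an equivalent property of $\psi$, for which we use the same name. For instance, local accuracy becomes the efficiency condition $\sum_{i\in N}\psi_i(\nu)=\nu(N)$. We state theorems for explanations and prove them for allocation procedures.

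For nonempty $T\subseteq[d]$, let $u_T(S)=1$ if $T\subseteq S$ and $u_T(S)=0$ otherwise. These games form a basis of $\G$. We write $u_i$ for $u_{\set i}$. Adding $cu_i$ to a game adds $c$ to all marginal contributions of $i$ and leaves those of the other features unchanged.

A permutation $\sigma$ of $N$, extended by the identity to $[d]$, acts on games by $(\sigma\nu)(S)=\nu(\sigma^{-1}S)$. Then
\begin{equation}
\label{eq:perm}
\partial_{\sigma(i)}(\sigma\nu)(S)=\partial_i\nu(\sigma^{-1}S).
\end{equation}
Let $\tau_{ij}$ be the transposition of $i$ and $j$. These two features are interchangeable in $\nu$ exactly when $\tau_{ij}\nu=\nu$.

We use the following standard facts \cite{Shapley}. The map $\Sh$ is linear, and
\[
\sum_{i\in N}\Sh_i(\nu)=\nu(N),\qquad \Sh_{\sigma(i)}(\sigma\nu)=\Sh_i(\nu).
\]
For nonempty $T\subseteq N$, the value $\Sh_i(u_T)$ is $1/|T|$ if $i\in T$ and $0$ otherwise. For such $T$ we also define the \emph{dividend} $\Delta_T(\nu)=\sum_{S\subseteq T}(-1)^{|T|-|S|}\nu(S)$. Dividends are only needed for counterexamples, and their properties are collected in \autoref{app:dividends}.

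\chapter{Discussion on the axioms}
\label{ch:discussion}
We first rule out the most obvious way to weaken symmetry. We then go through symmetry, local accuracy and consistency in turn, and close the chapter with our theorems.

\section{Counterexample: No proper group of permutations suffices}
Let $\Gamma$ be a group of permutations of $N$. Call $\psi$ \emph{$\Gamma$-invariant} if $\psi_{\sigma(i)}(\sigma\nu)=\psi_i(\nu)$ for all $\sigma\in\Gamma$, $i\in N$ and $\nu\in\G$. In Shapley's characterisation, which assumes linearity, invariance under certain proper subgroups is enough \cite{KF}. The alternating group for $n\ge4$ is an example. Nothing of this kind holds for \autoref{thm:vB}. The case of the trivial group is the counterexample of \cite{vB}.

\begin{proposition}
\label{prop:group}
If $\Gamma$ does not contain every permutation of $N$, then there is a $\Gamma$-invariant allocation procedure $\psi\ne\Sh$ that satisfies local accuracy and restricted consistency.
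\end{proposition}
\begin{proof}
Since the transpositions generate all permutations, we can write $N=\set{p_1,\dots,p_n}$ with $\tau_{p_1p_2}\notin\Gamma$. Let $T_l=\set{p_1,\dots,p_l}$. For $\sigma\in\Gamma$ put $m_\sigma(\nu)=\min_{2\le l\le n}|\Delta_{\sigma T_l}(\nu)|$, and define
\[
e_i(\nu)=\frac1{(n!)^2}\Bigg(\sum_{\sigma\in\Gamma:\ \sigma(p_1)=i}m_\sigma(\nu)-\sum_{\sigma\in\Gamma:\ \sigma(p_2)=i}m_\sigma(\nu)\Bigg).
\]
Then $\sum_ie_i=0$. The formula for $e_i$ has at most $n!$ terms, and every set $\sigma T_l$ occurring in it contains $i$. By \autoref{lem:dividends}, the procedure $\psi=\Sh+e$ satisfies local accuracy and restricted consistency. It is $\Gamma$-invariant because $m_{\rho\sigma}(\rho\nu)=m_\sigma(\nu)$ for $\rho\in\Gamma$.

Take $\nu=\sum_{l=2}^nu_{T_l}$. Then $m_\sigma(\nu)=1$ if $\sigma T_l=T_l$ for all $l\ge2$, and $m_\sigma(\nu)=0$ otherwise. Only the identity and $\tau_{p_1p_2}$ preserve all these sets, and the latter is not in $\Gamma$. Hence $e_{p_1}(\nu)=(n!)^{-2}\neq0$.
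\end{proof}

\section{Symmetry}
It turns out to be more useful to limit the pairs of features that are compared. From now on, $D$ is a directed graph without loops on the vertex set $N$. It is \emph{strongly connected} if every vertex can be reached from every other vertex by a directed path.

\begin{property}[$D$-symmetry]
If $(i,j)$ is an arc of $D$, the features $i$ and $j$ are interchangeable in $\nu_f$, and $\phi_i(f)>0$, then $\phi_j(f)\ge0$.
\end{property}

Restricted symmetry implies $D$-symmetry for every $D$, and so does the sign symmetry of Casajus \cite{Casajus}. For the complete graph, $D$-symmetry is only a slight variant of his axiom. The new point is that $D$ may be sparse and directed. For example, it may join only neighbouring superpixels of an image, or it may be a single directed cycle.

\section{Local accuracy}
Local accuracy prescribes both that the prediction can be recovered from the explanation and that this is done by addition. The next two properties involve no arithmetic on the scores.

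\begin{property}[Directional accuracy]
If $\nu_f(N)>0>\nu_{f'}(N)$, then $\phi_i(f)>\phi_i(f')$ for at least one $i\in N$.
\end{property}

\begin{property}[Separation]
If $\nu_f(N)>0>\nu_{f'}(N)$, then $\phi(f)\ne\phi(f')$.
\end{property}

Separation only says that a prediction above the baseline and a prediction below it never receive the very same explanation. Given missingness, local accuracy implies directional accuracy, which implies separation.

We can go further and drop the scores altogether.

\begin{definition}[$D$-selection]
A \emph{$D$-selection} assigns a set $P(f)\subseteq N$ to every model, such that:
\begin{itemize}
\item[(S1)] if $\nu_f(N)>0$ then $P(f)\ne\emptyset$, and if $\nu_f(N)<0$ then $P(f)\neq N$;
\item[(S2)] if $\partial_i\nu_f=\partial_i\nu_{f'}$, then $i\in P(f)$ if and only if $i\in P(f')$;
\item[(S3)] if $(i,j)$ is an arc of $D$, the features $i$ and $j$ are interchangeable in $\nu_f$, and $i\in P(f)$, then $j\in P(f)$.
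\end{itemize}
\end{definition}

One may think of $P(f)$ as the features that are reported to push the prediction up. By (S2) this set depends only on $\nu_f$, so we also write $P(\nu)$ for $\nu\in\G$.

\section{Consistency}
Consistency compares models whose predictions may be far apart. For $n\ge2$, the following two consequences of it only compare models with the same value of $\nu_f(N)$. The first is due to Basteck and Huettner \cite{BH}. When $N=[d]$, the second is the one-player case of the weak coalitional monotonicity that they use.

\begin{property}[Constrained marginality]
If $i\in N$, $\partial_i\nu_f=\partial_i\nu_{f'}$ and $\nu_f(N)=\nu_{f'}(N)$, then $\phi_i(f)=\phi_i(f')$.
\end{property}

\begin{property}[Singleton consistency]
Let $i\in N$. If $\nu_f(S)\ge\nu_{f'}(S)$ whenever $S\cap N=\set i$, and $\nu_f(S)=\nu_{f'}(S)$ for all other $S$, then $\phi_i(f)\ge\phi_i(f')$.
\end{property}

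Both allow an equal division of $\nu_f(N)$ over the active features. This is excluded by the usual null player axiom.

\begin{property}[Null feature]
If $i\in N$ and $\partial_i\nu_f=0$, then $\phi_i(f)=0$.
\end{property}

\section{Reformulation}
Our main theorem describes exactly which graphs can take the place of symmetry in \autoref{thm:vB}.

\begin{restatable}{theorem}{mainthm}
\label{thm:main}
The SHAP-explanation is the only explanation with local accuracy, missingness, marginality and $D$-symmetry if and only if $D$ is strongly connected. The same holds with consistency or restricted consistency in place of marginality.
\end{restatable}

For $n\ge2$, a strongly connected graph has at least $n$ arcs, and a directed cycle has exactly $n$. So $n$ one-sided conditions suffice, and $n-1$ never do. We derive the theorem from the following statement about selections.

\begin{restatable}{theorem}{signthm}
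\label{thm:sign}
If $D$ is strongly connected, then every $D$-selection $P$ satisfies
\[
\set{i\in N:\shap_i(f)>0}\ \subseteq\ P(f)\ \subseteq\ \set{i\in N:\shap_i(f)\ge0}
\]
for every model $f$. If $D$ is not strongly connected, then this fails for some $D$-selection.
\end{restatable}

The next theorem has no local accuracy among its hypotheses. For an explanation with marginality and $i\in N$, let $\gamma_i(c)$ be the value of $\phi_i(f)$ when $\nu_f=cu_i$, that is, when feature $i$ adds $c$ to the output and nothing else happens. We call $\gamma_i:\R\to\R$ the \emph{scale} of feature $i$.

\begin{restatable}{theorem}{ordinalthm}
\label{thm:ordinal}
Let $n\ge3$ and let $D$ be strongly connected. Let $\phi$ satisfy missingness, consistency and $D$-symmetry, and let $\phi(f)=0$ for constant $f$.
\begin{itemize}
\item[(a)] The explanation $\phi$ satisfies directional accuracy if and only if, for all $i\in N$ and all models $f,f'$,
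\[
\shap_i(f)>\shap_i(f')\quad\implies\quad\phi_i(f)>\phi_i(f').
\]
\item[(b)] Suppose that the scales $\gamma_i$ are continuous. Then $\phi$ satisfies separation if and only if the scales are strictly increasing and $\phi_i(f)=\gamma_i(\shap_i(f))$ for all $i\in N$ and all $f$.
\item[(c)] If $\phi$ satisfies separation and $\gamma_i(c)=c$ for all $i$ and $c$, then $\phi=\shap$.
\end{itemize}
\end{restatable}

Our last theorem keeps local accuracy and weakens marginality instead.

\begin{restatable}{theorem}{constrainedthm}
\label{thm:constrained}
Let $n\ge3$ and let $D$ be strongly connected. Let $\phi$ satisfy local accuracy, missingness, $D$-symmetry, constrained marginality, singleton consistency and the null feature property. Then $\phi(f)=\shap(f)$ whenever $\nu_f(N)\neq0$. If moreover $\phi_i(f)=c$ whenever $\nu_f=c(u_i-u_k)$ with distinct $i,k\in N$, then $\phi=\shap$.
\end{restatable}

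\chapter{Qualitative characterisation}
\label{ch:main}
In this chapter we prove \autoref{thm:sign} and \autoref{thm:main}. Like Pint\'er's proof of Young's theorem \cite{Pinter}, our induction enlarges a set of interchangeable features. Two further ideas are needed. A feature has to be moved through the graph before it can join the set, and the subtraction that efficiency normally allows has to be replaced by an argument about signs.

\section{Symmetric games}
For nonempty $B\subseteq N$, call a game \emph{$B$-symmetric} if all features in $B$ are pairwise interchangeable. Equivalently, its value on $S$ depends only on $S\setminus B$ and $|S\cap B|$. The following construction is taken from \cite{Pinter}.

\begin{lemma}
\label{lem:sym}
Let $\nu$ be $B$-symmetric and let $k\in N\setminus B$. There is a $(B\cup\set k)$-symmetric game $\mu$ with $\partial_k\mu=\partial_k\nu$.
\end{lemma}
\begin{proof}
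For $0\le m\le|B|$, choose $B_m\subseteq B$ of size $m$. For $R\subseteq[d]\setminus(B\cup\set k)$ and $T\subseteq B\cup\set k$, put
\[
\mu(R\cup T)=\sum_{m=0}^{|T|-1}\partial_k\nu(R\cup B_m).
\]
This is a game, and it depends on $T$ only through $|T|$. For $T\subseteq B$ we have $\partial_k\mu(R\cup T)=\partial_k\nu(R\cup B_{|T|})=\partial_k\nu(R\cup T)$, since $\nu$ is $B$-symmetric.
\end{proof}

\section{Moving a feature through the graph}
Call $i$ and $j$ \emph{adjacent} if $(i,j)$ or $(j,i)$ is an arc of $D$.

\begin{lemma}
\label{lem:move}
Let $D$ be strongly connected, let $P$ be a $D$-selection and let $i,j$ be adjacent. For every game $\nu$,
\[
i\in P(\nu)\quad\iff\quad j\in P(\tau_{ij}\nu).
\]
\end{lemma}
\begin{proof}
Write $\tau=\tau_{ij}$. Replacing $\nu$ by $\tau\nu$ exchanges the roles of $i$ and $j$, so we may assume that $(i,j)$ is an arc.

$\Rightarrow$: Every game is $\set j$-symmetric, so \autoref{lem:sym} gives a game $\mu$ with $\tau\mu=\mu$ and $\partial_i\mu=\partial_i\nu$. By \eqref{eq:perm}, we have $\partial_j\mu=\partial_j(\tau\mu)=\partial_j(\tau\nu)$. Applying (S2), (S3) and (S2) again gives
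\[
i\in P(\nu)\implies i\in P(\mu)\implies j\in P(\mu)\implies j\in P(\tau\nu).
\]

$\Leftarrow$: Apply the implication just proved to the successive arcs of a directed path from $j$ to $i$. This gives a permutation $\rho$ such that $j\in P(\omega)$ implies $i\in P(\rho\omega)$ for every game $\omega$. With $\sigma=\rho\tau$, it follows that $i\in P(\omega)$ implies $i\in P(\sigma\omega)$ for every $\omega$. Now let $j\in P(\tau\nu)$. Then $i\in P(\sigma\nu)$, and hence $i\in P(\sigma^m\nu)$ for all $m\ge1$. Taking for $m$ the order of $\sigma$ gives $i\in P(\nu)$.
\end{proof}

Without strong connectivity, one part of the graph can be favoured systematically.

\begin{lemma}
\label{lem:necessary}
Suppose that $D$ is not strongly connected. There is an allocation procedure $\psi$ with local accuracy and restricted consistency such that:
\begin{itemize}
\item[(a)] $\psi_i(\nu)\le\psi_j(\nu)$ whenever $(i,j)$ is an arc and $i,j$ are interchangeable in $\nu$;
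\item[(b)] $\psi_i(\nu)>0>\Sh_i(\nu)$ for some $i$ and $\nu$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $n\ge2$, and there is a nonempty proper subset $U$ of $N$ that no arc leaves. Put $w_i=1/|U|$ for $i\in U$ and $w_i=-1/(n-|U|)$ for $i\in N\setminus U$. Define
\[
\psi_i(\nu)=\Sh_i(\nu)+\frac{w_i}{n!}\,|\Delta_N(\nu)|.
\]
Since $\sum_iw_i=0$ and $|w_i|\le1$, \autoref{lem:dividends} gives local accuracy and restricted consistency. Every arc $(i,j)$ has $w_i\le w_j$, which gives (a). For (b), take $i\in U$, $\varepsilon=w_i/(2\cdot n!)$ and $\nu=u_N-(1/n+\varepsilon)u_i$. Then $\Delta_N(\nu)=1$, so $\Sh_i(\nu)=-\varepsilon$ and $\psi_i(\nu)=\varepsilon$.
\end{proof}

This procedure also has the null feature property and agrees with $\Sh$ on all games $\sum_{k\in N}c_ku_k$. So strong connectivity cannot be weakened in \autoref{thm:ordinal} or \autoref{thm:constrained} either.

\section{Uniqueness of the signs}
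\signthm*
\begin{proof}
If $D$ is not strongly connected, take $\psi$ from \autoref{lem:necessary}. Then $P(\nu)=\set{i:\psi_i(\nu)>0}$ is a $D$-selection that selects a feature with a negative Shapley value.

Now let $D$ be strongly connected and let $P$ be a $D$-selection. Call a pair $(i,\nu)$ \emph{correct} if
\[
\Sh_i(\nu)>0\implies i\in P(\nu)\qquad\text{and}\qquad\Sh_i(\nu)<0\implies i\notin P(\nu).
\]
We must show that all pairs are correct. Two observations will be used.
\begin{itemize}
\item[(i)] If $\partial_i\nu=\partial_i\mu$, then $(i,\nu)$ is correct if and only if $(i,\mu)$ is. This follows from (S2).
\item[(ii)] If $i,j$ are adjacent, then $(i,\nu)$ is correct if and only if $(j,\tau_{ij}\nu)$ is. This follows from \autoref{lem:move} and $\Sh_j(\tau_{ij}\nu)=\Sh_i(\nu)$.
\end{itemize}
Call a nonempty set $B\subseteq N$ \emph{connected} if it induces a connected subgraph when directions are ignored. We prove the following claim by downward induction on $|B|$.
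\begin{quote}
If $B$ is connected, $\nu$ is $B$-symmetric and $i\in B$, then $(i,\nu)$ is correct.
\end{quote}
The case $|B|=1$ is the theorem. Fix a connected set $B$ and assume the claim for all larger connected sets. For $B=N$ this assumption and Step 1 are vacuous.

\emph{Step 1: If $\nu$ is $B$-symmetric and $k\in N\setminus B$, then $(k,\nu)$ is correct.} A shortest undirected path from $k$ to $B$ gives vertices $k=k_0,\dots,k_m$ outside $B$, with $m\ge0$, such that consecutive vertices are adjacent and $k_m$ is adjacent to a vertex of $B$. Put
\[
\nu'=\tau_{k_{m-1}k_m}\cdots\tau_{k_0k_1}\nu .
\]
These transpositions fix $B$ pointwise, so $\nu'$ is $B$-symmetric. By \autoref{lem:sym}, there is a $(B\cup\set{k_m})$-symmetric game $\mu$ with $\partial_{k_m}\mu=\partial_{k_m}\nu'$. The set $B\cup\set{k_m}$ is connected, so $(k_m,\mu)$ is correct by the induction hypothesis. Then $(k_m,\nu')$ is correct by (i), and $(k,\nu)$ is correct by (ii).

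\emph{Step 2: If $\nu$ is $B$-symmetric and $i\in B$, then $(i,\nu)$ is correct.} Let $s=\Sh_i(\nu)$. We may assume that $s\ne0$. We give all features outside $B$ a small Shapley value of the opposite sign, by putting
\[
\mu=\nu-\sum_{k\in N\setminus B}\Big(\Sh_k(\nu)+\frac sn\Big)u_k .
\]
The game $\mu$ is $B$-symmetric and $\partial_i\mu=\partial_i\nu$. Its Shapley values are $s$ on $B$ and $-s/n$ on $N\setminus B$. Therefore
\[
\mu(N)=\Big(|B|-\frac{n-|B|}{n}\Big)s
\]
has the same sign as $s$. For adjacent $j,j'\in B$ we have $\tau_{jj'}\mu=\mu$, so by \autoref{lem:move} the set $P(\mu)$ contains both or neither. As $B$ is connected, $P(\mu)$ contains all of $B$ or none of it.

\emph{Case $s>0$:} By Step 1, $P(\mu)$ contains no feature outside $B$. It is nonempty by (S1), so it contains all of $B$.

\emph{Case $s<0$:} By Step 1, $P(\mu)$ contains $N\setminus B$. It differs from $N$ by (S1), so it contains none of $B$.

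In both cases $(i,\mu)$ is correct. By (i), so is $(i,\nu)$.
\end{proof}

\section{Uniqueness of the Shapley values}
We pass from signs to numbers by shifting the game, in the spirit of \cite{Casajus}.

\mainthm*
\begin{proof}
\emph{Existence:} The SHAP-explanation satisfies local accuracy and missingness. It satisfies restricted consistency because the weights in its definition are positive. It satisfies $D$-symmetry because interchangeable features have equal Shapley values.

\emph{Necessity of strong connectivity:} If $D$ is not strongly connected, then \autoref{lem:necessary} gives a different explanation with all these properties.

\emph{Uniqueness:} Let $D$ be strongly connected. It suffices to treat marginality, the weakest of the three properties. So let $\psi$ satisfy local accuracy, marginality and $D$-symmetry. Adding $cu_k$ to a game, for $k\in N$, leaves $\psi_i$ unchanged for $i\ne k$. By local accuracy it therefore adds $c$ to $\psi_k$. Hence
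\begin{equation}
\label{eq:shift}
\psi_i\Big(\nu+\sum_{k\in N}c_ku_k\Big)=\psi_i(\nu)+c_i .
\end{equation}

Let $(i,j)$ be an arc and let $i,j$ be interchangeable in $\nu$. Suppose that $\psi_i(\nu)>c>\psi_j(\nu)$ for some $c$. In the game $\nu-c(u_i+u_j)$ the two features are still interchangeable, but by \eqref{eq:shift} feature $i$ has a positive score and $j$ a negative one. This contradicts $D$-symmetry, so $\psi_i(\nu)\le\psi_j(\nu)$.

It follows that $P(\nu)=\set{i:\psi_i(\nu)>0}$ satisfies (S3). It satisfies (S1) by local accuracy and (S2) by marginality. If $\psi_i(\nu)\ne\Sh_i(\nu)$, choose $c$ strictly between these numbers. By \eqref{eq:shift}, the numbers $\psi_i(\nu-cu_i)$ and $\Sh_i(\nu-cu_i)$ are nonzero and have opposite signs. This contradicts \autoref{thm:sign}. Hence $\psi=\Sh$.
\end{proof}

\chapter{SHAP without local accuracy}
\label{ch:ordinal}
In this chapter we prove \autoref{thm:ordinal}. We measure the score of each feature on its own scale, as is done with certainty equivalents in decision theory, and show that the rescaled scores are forced to add up to $\nu(N)$.

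\section{Reduction to the main theorem}
\ordinalthm*
The proof uses two lemmas, which are proved in \autoref{sec:intermediate}.

\begin{proof}
Let $\psi$ be the allocation procedure of $\phi$. Then $\gamma_i(c)=\psi_i(cu_i)$ and $\gamma_i(0)=0$.

\emph{(a), $\Leftarrow$:} If $\nu(N)>0>\mu(N)$, then $\Sh_i(\nu)>\Sh_i(\mu)$ for some $i$, and so $\psi_i(\nu)>\psi_i(\mu)$.

\emph{(a), $\Rightarrow$:} Directional accuracy implies separation. By \autoref{lem:scales}, each $\gamma_i$ is therefore strictly increasing, and
\[
\chi_i(\nu)=\sup\set{c\in\R:\gamma_i(c)\le\psi_i(\nu)}
\]
lies between the minimum and the maximum of $\partial_i\nu$. The procedure $\chi$ satisfies marginality because $\psi$ does. Since $\gamma_i$ is strictly increasing,
\begin{equation}
\label{eq:cut}
c<\chi_i(\nu)\implies\gamma_i(c)<\psi_i(\nu),\qquad c>\chi_i(\nu)\implies\gamma_i(c)>\psi_i(\nu).
\end{equation}
It also satisfies $D$-symmetry. Indeed, if $(i,j)$ is an arc and $i,j$ are interchangeable in $\nu$, then
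\[
\chi_i(\nu)>0\implies\psi_i(\nu)>0\implies\psi_j(\nu)\ge0=\gamma_j(0)\implies\chi_j(\nu)\ge0 .
\]

Next we show that $\nu(N)\sum_i\chi_i(\nu)\ge0$ for all $\nu$. Suppose that $\nu(N)>0>\sum_i\chi_i(\nu)$. Choose $c_i>\chi_i(\nu)$ with $\sum_ic_i<0$, and put $\mu=\sum_ic_iu_i$. Then $\mu(N)<0$, while $\psi_i(\mu)=\gamma_i(c_i)>\psi_i(\nu)$ for every $i$. This contradicts directional accuracy. If $\nu(N)<0<\sum_i\chi_i(\nu)$, choose $c_i<\chi_i(\nu)$ with $\sum_ic_i>0$ instead. Then $\mu(N)>0$ and $\psi_i(\mu)<\psi_i(\nu)$ for every $i$, which is again a contradiction.

By \autoref{lem:additive}, $\chi$ satisfies local accuracy. Now \autoref{thm:main} gives $\chi=\Sh$. If $\Sh_i(\nu)>c>\Sh_i(\mu)$, then \eqref{eq:cut} yields $\psi_i(\nu)>\gamma_i(c)>\psi_i(\mu)$, as required.

\emph{(b):} If $\psi_i=\gamma_i\circ\Sh_i$ with strictly increasing scales, then (a) gives directional accuracy and hence separation. Conversely, assume separation. By \autoref{lem:scales}, $\psi$ satisfies directional accuracy and its scales are strictly increasing. So \eqref{eq:cut} holds with $\chi=\Sh$. Letting $c$ tend to $\Sh_i(\nu)$ from both sides gives $\psi_i(\nu)=\gamma_i(\Sh_i(\nu))$.

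\emph{(c):} This is a special case of (b).
\end{proof}

\section{Intermediate results}
\label{sec:intermediate}

\begin{lemma}
\label{lem:scales}
Let $n\ge2$ and let $\psi$ satisfy consistency and separation. Then every scale $\gamma_i$ is strictly increasing, and
\begin{equation}
\label{eq:scales}
\psi_i\Big(\sum_{k\in N}c_ku_k\Big)=\gamma_i(c_i),\qquad \gamma_i(\min\partial_i\nu)\le\psi_i(\nu)\le\gamma_i(\max\partial_i\nu).
\end{equation}
If the scales are continuous, then $\psi$ satisfies directional accuracy.
\end{lemma}
\begin{proof}
All marginal contributions of $i$ in $\sum_kc_ku_k$ equal $c_i$. So consistency gives \eqref{eq:scales} and shows that $\gamma_i$ is nondecreasing. Suppose that $\gamma_i(c)=\gamma_i(c')$ with $c<c'$. Take $j\in N\setminus\set i$ and $m=(c+c')/2$. The games $c'u_i-mu_j$ and $cu_i-mu_j$ receive the same allocation, but the first is positive on $N$ and the second is negative. This contradicts separation.

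Now let the scales be continuous. Suppose that $\nu(N)>0>\mu(N)$ and $\psi_i(\nu)\le\psi_i(\mu)$ for all $i$. By \eqref{eq:scales} and the intermediate value theorem, there are $a,b\in\R^N$ with $\psi(\nu)=\psi(\sum_ia_iu_i)$ and $\psi(\mu)=\psi(\sum_ib_iu_i)$. Separation gives $\sum_ia_i\ge0\ge\sum_ib_i$. As the scales are strictly increasing, we also have $a_i\le b_i$ for all $i$. So $a=b$ and $\psi(\nu)=\psi(\mu)$, which contradicts separation.
\end{proof}

\begin{lemma}
\label{lem:additive}
Let $n\ge3$ and let $\chi$ satisfy marginality. Suppose that for all $\nu\in\G$ and $i\in N$,
\[
\min\partial_i\nu\le\chi_i(\nu)\le\max\partial_i\nu\qquad\text{and}\qquad\nu(N)\sum_{k\in N}\chi_k(\nu)\ge0 .
\]
Then $\chi$ satisfies local accuracy.
\end{lemma}
\begin{proof}
Fix $\nu$, let $r=\nu(N)/n$ and define $g_i(s)=\chi_i(\nu+(s-r)u_i)$. By the first assumption, $g_i(s)-s$ is a bounded function of $s$. The game $\nu+\sum_k(s_k-r)u_k$ has value $\sum_ks_k$ on $N$, and by marginality $\chi$ gives feature $k$ the score $g_k(s_k)$ in it. Hence
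\begin{equation}
\label{eq:product}
\Big(\sum_{k\in N}s_k\Big)\Big(\sum_{k\in N}g_k(s_k)\Big)\ge0\qquad\text{for all }(s_k)\in\R^N .
\end{equation}

Let $i\neq j$, let $s,t\in\R$ and let $0<h<h'$. Since $n\ge3$, we can choose $s_k$ for $k\ne i,j$ such that $s+t+\sum_{k\ne i,j}s_k=-(h+h')/2$. The choice $(s_i,s_j)=(s+h,t)$ then makes the total negative, and the choice $(s_i,s_j)=(s,t+h')$ makes it positive. With $C=\sum_{k\ne i,j}g_k(s_k)$, inequality \eqref{eq:product} gives
\[
g_i(s+h)+g_j(t)+C\le0\le g_i(s)+g_j(t+h')+C .
\]
Therefore
\begin{equation}
\label{eq:increments}
g_i(s+h)-g_i(s)\le g_j(t+h')-g_j(t)\qquad\text{for all }s,t\in\R .
\end{equation}

Average \eqref{eq:increments} over $t=0,h',\dots,(m-1)h'$. The right side becomes $(g_j(mh')-g_j(0))/m$, which tends to $h'$ as $m\to\infty$. Letting $h'\downarrow h$ gives $g_i(s+h)-g_i(s)\le h$. In the same way, averaging over $s=0,h,\dots,(m-1)h$ and then letting $h\uparrow h'$ gives $g_j(t+h')-g_j(t)\ge h'$. Both bounds hold for every feature, every starting point and every positive increment. So $g_i(s)=s+\beta_i$ for constants $\beta_i$.

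Now \eqref{eq:product} says that $y(y+\sum_k\beta_k)\ge0$ for all $y\in\R$, which forces $\sum_k\beta_k=0$. Thus $\sum_k\chi_k(\nu)=\sum_kg_k(r)=nr=\nu(N)$.
\end{proof}

\section{Discussion on the hypotheses}
Under restricted symmetry all scales coincide, as the games $c\sum_{k\in N}u_k$ show. The condition on constant models can then be met by subtracting one constant from all active scores. So for $n\ge3$, \autoref{thm:ordinal} gives a dichotomy for every explanation that has continuous scales and satisfies the hypotheses of \autoref{thm:vB} other than local accuracy. Either it is SHAP on a different scale, or it returns identical scores for some prediction above the baseline and some prediction below it.

Two examples show that the additional hypotheses cannot be dropped.

\paragraph{Example (two features):} Let $n=2$. Put $F(s,t)=s+\frac14\sin s\sin t$ and $\psi_i(\nu)=F(\Sh_i(\nu),\Delta_N(\nu))$. With $p=\partial_i\nu(\emptyset)$ and $q=\partial_i\nu(N\setminus\set i)$, this equals $F(\frac{p+q}2,q-p)$. Its partial derivatives in $p$ and $q$ are at least $\frac38-\frac14>0$, so $\psi$ satisfies restricted consistency. It also satisfies restricted symmetry, and $\gamma_i(c)=c$. Since $F$ is odd and strictly increasing in $s$, the sum of the two scores has the sign of $\nu(N)$. This gives directional accuracy. However, $\psi(u_N)\ne\Sh(u_N)$.

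\paragraph{Example (discontinuous scales):} Let $n\ge2$. Enumerate the rationals as $q_1=0,q_2,q_3,\dots$ and put
\[
E(a,b)=\sum_{m:\,q_m<a}3^{1-2m}+\sum_{m:\,q_m<b}3^{-2m}.
\]
This function is increasing in both arguments, and its ternary digits determine $a$ and $b$. So $\psi_i(\nu)=E(\nu(\set i),\Sh_i(\nu))-E(0,0)$ satisfies restricted consistency, restricted symmetry and separation, and $\psi(0)=0$. For $\nu=u_i-2nu_N$ we have $\Sh_i(\nu)=-1$, but $\psi_i(\nu)\ge\frac13-\frac16>0$. Hence $\psi_i$ is not an increasing function of $\Sh_i$.

\chapter{SHAP under constrained marginality}
\label{ch:constrained}
In this chapter we treat the games with a given value $\nu(N)$ separately and reduce each such family to \autoref{thm:main}. The use of a third player to obtain an additive function is a familiar device in this area; compare \cite{CH,CY}.

\section{Reduction to the main theorem}
\constrainedthm*
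\begin{proof}
By constrained marginality and \autoref{lem:induce}, $\phi$ comes from an allocation procedure $\psi$. Fix $t\in\R$, where $t=0$ is allowed only under the additional hypothesis. Define
\[
\chi_i(\nu)=\psi_i\big(\nu+(t-\nu(N))u_k\big),\qquad k\in N\setminus\set i .
\]
By constrained marginality, $\chi_i(\nu)=\psi_i(\mu)$ for every game $\mu$ with $\mu(N)=t$ and $\partial_i\mu=\partial_i\nu$. So $\chi$ does not depend on the choice of $k$, satisfies marginality, and agrees with $\psi$ on games with $\nu(N)=t$. It suffices to prove that $\chi=\Sh$.

\emph{Step 1: For each $\nu$ there is an additive function $a_\nu:\R\to\R$ such that}
\begin{equation}
\label{eq:a}
\chi_i(\nu+cu_i)=\chi_i(\nu)+a_\nu(c)\qquad\text{for all }i\in N,\ c\in\R .
\end{equation}
First let $\nu(N)=t$, and put $b_i(c)=\chi_i(\nu+cu_i)-\chi_i(\nu)$, so that $b_i(0)=0$. If $\sum_ic_i=0$, then local accuracy of $\psi$ at $\nu$ and at $\nu+\sum_ic_iu_i$ gives $\sum_ib_i(c_i)=0$. For distinct $i,j,k\in N$ it follows that
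\[
b_i(c)=-b_k(-c)=b_j(c),\qquad b_i(c)+b_j(c')=-b_k(-c-c')=b_i(c+c').
\]
So all $b_i$ equal one additive function $a_\nu$. A general game has the form $\nu+ru_k$ with $\nu(N)=t$ and $k\in N$. For this game, \eqref{eq:a} holds with the same function, by marginality if $i\ne k$ and by additivity if $i=k$.

\emph{Step 2: The function $a_\nu$ does not depend on $\nu$.} Let $L$ be the set of games $\omega$ such that $a_{\nu+r\omega}=a_\nu$ for all $\nu\in\G$ and $r\in\R$. This is a linear subspace. If a nonempty set $T$ misses some $i\in N$, then $\partial_iu_T=0$, and \eqref{eq:a} for this $i$ shows that $u_T\in L$.

Now fix $i\in N$ and $R\subseteq[d]\setminus N$, and consider
\[
z_R=\sum_{T\subseteq N:\ i\in T}(-1)^{|T|-1}u_{T\cup R}.
\]
We have $z_R(S)=1$ if $S\cap N=\set i$ and $R\subseteq S$, and $z_R(S)=0$ otherwise. In particular $z_R(N)=0$. So singleton consistency gives
\begin{equation}
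\label{eq:single}
\chi_i(\omega+rz_R)\ge\chi_i(\omega)\qquad\text{for all }\omega\in\G,\ r\ge0 .
\end{equation}
Taking $\omega=\nu+cu_i$ and using \eqref{eq:a}, we find
\[
a_{\nu+rz_R}(c)-a_\nu(c)\ge\chi_i(\nu)-\chi_i(\nu+rz_R)\qquad\text{for all }c\in\R .
\]
An additive function that is bounded below on $\R$ is zero, as one sees by taking integer multiples of $c$. Hence $a_{\nu+rz_R}=a_\nu$ for $r\ge0$. As $\nu$ is arbitrary, this also holds for $r<0$, so $z_R\in L$. All terms of $z_R$ other than $\pm u_{N\cup R}$ lie in $L$, so $u_{N\cup R}\in L$ as well. Thus $L=\G$, and we write $a$ for the common function.

\emph{Step 3: We have $a(t)=t$, and the range of $a$ is dense.} The null feature property gives $\chi_i(0)=\psi_i(tu_k)=0$ for $k\ne i$. Together with local accuracy, it also gives $\chi_i(tu_i)=\psi_i(tu_i)=t$. So $a(t)=t$. If $t\ne0$, then the range of $a$ contains all rational multiples of $t$. If $t=0$, then the additional hypothesis gives $a(c)=\chi_i(cu_i)=\psi_i(cu_i-cu_k)=c$ for all $c$.

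\emph{Step 4: We have $\chi_i(\nu)=a(\Sh_i(\nu))$.} Comparing $\nu$ with $\nu+(t-\nu(N))u_k$, and using marginality and \eqref{eq:a}, we get
\begin{equation}
\label{eq:suma}
\sum_{i\in N}\chi_i(\nu)=t+a(\nu(N)-t)=a(\nu(N)).
\end{equation}
Let $(i,j)$ be an arc, let $i,j$ be interchangeable in $\nu$, and suppose that $\chi_i(\nu)>\chi_j(\nu)$. By Step 3 there is a $c$ with $\chi_i(\nu)+a(c)>0>\chi_j(\nu)+a(c)$. Take $k\in N\setminus\set{i,j}$, and choose $r$ such that $\mu=\nu+c(u_i+u_j)+ru_k$ has $\mu(N)=t$. Then $i,j$ are interchangeable in $\mu$ and $\psi_i(\mu)>0>\psi_j(\mu)$. This contradicts $D$-symmetry, so $\chi_i(\nu)\le\chi_j(\nu)$.

Now put $\eta_i=\chi_i-a\circ\Sh_i+\Sh_i$. This procedure satisfies marginality. It satisfies local accuracy by \eqref{eq:suma} and the additivity of $a$. It satisfies $D$-symmetry, because $\eta_i(\nu)\le\eta_j(\nu)$ whenever $(i,j)$ is an arc and $i,j$ are interchangeable in $\nu$. By \autoref{thm:main} we have $\eta=\Sh$, which proves this step.

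\emph{Step 5: The function $a$ is the identity.} For $t=0$ this was shown in Step 3, so let $t\ne0$. The game $z_\emptyset$ of Step 2 has $\Sh_i(z_\emptyset)=1/n$. By Step 4 and \eqref{eq:single}, we get $a(r/n)=\chi_i(rz_\emptyset)\ge\chi_i(0)=0$ for $r\ge0$. So the additive function $a$ is nondecreasing. It fixes all rational multiples of $t$, and is therefore the identity.
\end{proof}

\section{Discussion on Basteck and Huettner}
Let $N=[d]$ and $n\ge3$. Theorem 4 of \cite{BH} characterises the Shapley value by efficiency, symmetry, the null player axiom, constrained marginality and weak coalitional monotonicity. The last axiom says that raising the value of a single coalition does not lower the total payoff of its members. \autoref{thm:constrained} needs it only for coalitions of one player, and replaces symmetry by $D$-symmetry. Basteck and Huettner also treat the class of superadditive games, which we do not consider.

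The version of \cite{BH} cited here makes no exception for games with $\nu(N)=0$. On the space of all games, such an exception or an additional hypothesis is needed. To see this, let $\psi(\nu)=\Sh(\nu)$ if $\nu(N)\ne0$, and $\psi(\nu)=0$ if $\nu(N)=0$. This procedure is efficient and symmetric, and gives nothing to null players. Constrained marginality, and weak coalitional monotonicity for coalitions other than $N$, only compare games with the same value on $N$, so they hold as well. For the coalition $N$, weak coalitional monotonicity follows from efficiency.

\chapter{Conclusion}
\section{Summary}
The uniqueness theorem for SHAP needs far less symmetry than is usually assumed. One-sided sign conditions on the arcs of a graph suffice exactly when the graph is strongly connected, whereas invariance under a proper group of permutations never suffices. Behind this lies the fact that three yes-or-no axioms already determine the signs of the Shapley values.

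For at least three features, the additive form of local accuracy is not essential either. Given the other axioms, directional accuracy forces the score of each feature to increase with its Shapley value. For continuous scales, separation alone forces the explanation to be SHAP on a different scale. Alternatively, one can keep local accuracy and the null feature property, and compare only models that move the prediction by the same amount.

As in \cite{vB}, the axioms are imposed on all real-valued models. Our proofs use the freedom to add arbitrary multiples of $u_i$, and we make no claim about smaller classes of models.

\chapter*{Popular Summary}
Suppose that a hospital uses a computer model to estimate a patient's risk. The doctors do not want a table of numbers. They only want the screen to highlight the measurements that push the risk up.

They make three requests. First, if the risk is above normal then something must be highlighted, and if it is below normal then not everything may be. Second, whether a measurement is highlighted may depend only on the differences that this measurement makes to the model's answers. Third, if two measurements that are listed next to each other play exactly the same role, then they are highlighted together or not at all.

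These requests contain no formula, and it seems that many programs could meet them. This paper shows that, apart from ties, only one program meets them for every model. It highlights the measurements whose Shapley value is positive.

\appendix
\chapter{Dividends}
\label{app:dividends}
This appendix contains the lemma behind the counterexamples in \autoref{prop:group} and \autoref{lem:necessary}. For $i\in N$, write $\|\nu\|_i=\sum_{S\subseteq N\setminus\set i}|\partial_i\nu(S)|$.

\begin{lemma}
\label{lem:dividends}
Let $T,T'\subseteq N$ be nonempty and let $\sigma$ be a permutation of $N$.
\begin{itemize}
\item[(a)] We have $\Delta_{\sigma T}(\sigma\nu)=\Delta_T(\nu)$. Moreover, $\Delta_T(u_{T'})$ is $1$ if $T=T'$ and $0$ otherwise.
\item[(b)] If $i\in T$, then $|\Delta_T(\nu)-\Delta_T(\mu)|\le\|\nu-\mu\|_i$. The same bound holds for any minimum of functions $|\Delta_T|$ over sets $T$ containing $i$.
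\item[(c)] Let $e:\G\to\R^N$ satisfy $\sum_ie_i=0$ and $|e_i(\nu)-e_i(\mu)|\le\|\nu-\mu\|_i/n!$ for all $i,\nu,\mu$. Then $\Sh+e$ satisfies local accuracy and restricted consistency.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{(a):} The first identity is a change of the summation variable. The second follows from $\Delta_T(u_{T'})=\sum_{T'\subseteq S\subseteq T}(-1)^{|T|-|S|}$.

\emph{(b):} Pairing $S$ with $S\cup\set i$ gives $\Delta_T(\nu)=\sum_{S\subseteq T\setminus\set i}(-1)^{|T|-1-|S|}\partial_i\nu(S)$, which proves the bound. Absolute values and minima preserve a common Lipschitz bound.

\emph{(c):} Local accuracy follows from $\sum_ie_i=0$. Suppose that $\partial_i\nu(S)\ge\partial_i\mu(S)$ for all $S\subseteq N\setminus\set i$. Every weight in the definition of $\Sh_i$ is at least $1/n!$, so
\[
\Sh_i(\nu)-\Sh_i(\mu)\ge\frac{\|\nu-\mu\|_i}{n!}\ge e_i(\mu)-e_i(\nu).\qedhere
\]
\end{proof}

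\end{document}
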